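\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Dimension-Free Characterization of Optimality Robustness:\\
From Bounded Cost to Small Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal feedback computed from a surrogate model may lose performance on the actual plant. Lyapunov and Riccati methods bound this loss from above. This paper proves a converse whose constants do not depend on the system. We consider smooth infinite-horizon problems with a positive definite running cost and a $\mathcal{C}^1$, exponentially stabilizing nominal optimal feedback. The mismatch is real, memoryless, and bounded pointwise by $c$ times the square root of the running cost. Let $\Lambda(c)$ be the worst-case ratio of achieved to nominal cost near the equilibrium, and let $\gamma$ be the $H_\infty$ norm of the linearized closed loop. We prove that $\Lambda(c)\ge\kappa(c\gamma)^{1/5}$ with an absolute constant $\kappa>0$. Hence the largest mismatch compatible with a prescribed cost ratio is $1/\gamma$, up to constants that depend on that ratio alone. For $c\gamma\le1/2$ we determine $\Lambda(c)-1$ up to absolute constants. An example shows that stability admits no such converse and that a power law is the correct form of the lower bound. For the linear-quadratic regulator (LQR) the results are global, and Riccati-based design tolerates the largest mismatch among static linear feedbacks, up to an absolute constant.
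\end{abstract}

\noindent\textbf{Key words.} Optimality robustness, model mismatch, guaranteed cost control, converse small-gain theorem, dimension-free bounds.

\smallskip
\noindent\textbf{MSC codes.} 93D09, 93B36, 49N10, 93C10

\section{Introduction}
Optimal controllers are designed on models and applied to plants. Lin, Duan, Li, Bai and Sun \cite{Lin} argue that the robustness of such a controller should be judged by its cost as well as by stability. For a mismatch bounded in proportion to the state and the input, they derive an uncertainty budget for stability, bound the resulting cost deviation, and relate their bound to Riccati perturbation theory. Related guarantees are available for predictive control \cite{Liu,Mold}. These results give sufficient levels of model accuracy. They leave open \textbf{how accurate a model must be for its optimal controller to retain its performance}.

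For linear systems there is a classical candidate. Guaranteed cost control \cite{CP,PM} bounds the worst-case cost by a quadratic function, and such a function exists precisely under an $H_\infty$ small-gain condition \cite{KPZ}. That condition is also necessary if the uncertainty may be any dynamic operator of bounded energy gain \cite{MT,KS}. The error of a surrogate vector field is a much weaker opponent. It is real and memoryless, so it cannot save its budget for later use, and it loses its authority whenever the signal that bounds it passes near zero. The true worst-case cost is then the nonquadratic value of a Hamilton--Jacobi problem.

Megretski \cite{Meg99} asked whether, for real pointwise uncertainty, the small-gain test is at least sharp for stability up to a constant independent of the system order. He proposed a statement about circulant matrices that would imply this, and the statement turned out to be false \cite{Meg01,Rump}. We show that the corresponding question for the cost has a positive answer. To our knowledge, no dimension-free converse of this kind was known. The contributions are as follows.
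\begin{itemize}
\item \textbf{Necessity of small gain:} Suppose that the mismatch is bounded by $c\sqrt{l}$, where $l$ is the running cost, and let $\gamma$ be the $H_\infty$ norm of the linearized closed loop. Then some time-invariant $\mathcal{C}^2$ mismatch raises the cost, from some initial state, to at least $\kappa(c\gamma)^{1/5}$ times both the nominal and the actual optimum (Theorem~\ref{thm:large}). The constant $\kappa$ is absolute. This identifies the local uncertainty budget for any prescribed cost ratio, up to constants depending only on that ratio (Corollary~\ref{cor:budget}).
\item \textbf{Two-sided deviation law:} For $c\gamma\le1/2$, the worst-case relative deviation near the equilibrium is comparable to $c\tau+(c\gamma)^2$ with absolute constants, where $\tau$ is an explicit first-order coefficient (Theorem~\ref{thm:small}).
\item \textbf{Limits and design:} The lower bound cannot be upgraded to instability, or to any power above $8$ (Proposition~\ref{prop:example}). In the LQR setting, a Riccati-based gain keeps the cost within a factor $4$ of the nominal optimum for a budget that no static linear feedback can exceed by more than an absolute constant (Theorem~\ref{thm:design}).
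\end{itemize}

\textit{Outline.} Section~\ref{sec:form} states the problem and reduces it to a linear differential inclusion. Section~\ref{sec:opt} proves the main results, and Section~\ref{sec:stab} contrasts them with stability. Sections~\ref{sec:lqr} and~\ref{sec:comp} give consequences for LQR design and for computation. Section~\ref{sec:concl} lists what remains open.

\textit{Notations.} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$, and $\xi^{\mathsf H}$ for the conjugate transpose. A $2\pi$-periodic function $y$ has mean $\langle y\rangle$ and Fourier coefficients $y_j=\langle ye^{-ij\theta}\rangle$. A constant is \emph{absolute} if it depends on no data of the problem, including the dimensions. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

\section{Problem formulation}\label{sec:form}
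As in \cite{Lin}, the plant is a surrogate model $\hat f$ plus a mismatch $r$:
\begin{equation}
\dot x=\hat f(x,u)+r(x,u),\qquad J(u,x,r)=\int_0^\infty l(x(t),u(t))\dd t,\qquad x(0)=x.
\end{equation}
The pair $(x,u)$ ranges over a neighborhood $\mathbb{X}\times\mathbb{U}$ of the origin in $\R^n\times\R^m$, with $m\ge1$. A trajectory that leaves $\mathbb{X}$ is assigned infinite cost. Let $u_0^*$ be the optimal feedback for $r=0$. We compare the nominal value, the achieved cost and the actual optimum,
\[
V_0^*(x)=J(u_0^*,x,0),\qquad V(x)=J(u_0^*,x,r),\qquad V^*(x)=\inf_uJ(u,x,r).
\]

\begin{assumption}\label{as:data}
The functions $\hat f$ and $l$ are $\mathcal{C}^2$ and vanish at the origin, and $l(x,u)\ge\alpha_1\|x\|^2+\alpha_2\|u\|^2$ for some $\alpha_1,\alpha_2>0$.
\end{assumption}

\begin{assumption}\label{as:fb}
The feedback $u_0^*$ is $\mathcal{C}^1$ with $u_0^*(0)=0$. The Jacobian $A$ of $F(x)=\hat f(x,u_0^*(x))$ at the origin is Hurwitz.
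\end{assumption}

Assumption~\ref{as:fb} is the standard situation near the origin when the linearized surrogate is stabilizable \cite{Lukes}. For $c>0$ define
\begin{equation}\label{eq:Lambda}
\mathcal{R}_c=\bigl\{r\in\mathcal{C}^2:\ \|r(x,u)\|\le c\sqrt{l(x,u)}\bigr\},\qquad
\Lambda(c)=\limsup_{x\to0}\ \sup_{r\in\mathcal{R}_c}\frac{V(x)}{V_0^*(x)}.
\end{equation}
A lower bound on $\Lambda(c)$ is also a lower bound on the worst-case ratio over all of $\mathbb{X}$. For LQR problems on $\R^n\times\R^m$ the two ratios coincide, by scaling.

\begin{remark}[On the mismatch class]
The class in \cite{Lin} is $\|r\|\le c_1\|x\|+c_2\|u\|$. Its $\mathcal{C}^2$ members lie in $\mathcal{R}_{C_{12}}$, where $C_{12}=\max_i c_i\sqrt{2/\alpha_i}$ is the coefficient in the deviation bounds of \cite{Lin}. If $l\le\beta_1\|x\|^2+\beta_2\|u\|^2$, the class contains $\mathcal{R}_{c}$ for $c=\min_ic_i/\sqrt{\beta_i}$. Our upper and lower bounds therefore apply to it with these two values. They differ by a factor $\sqrt2$ when $l=\|x\|^2+\|u\|^2$ and $c_1=c_2$. As in \cite{Lin}, no bound on the derivatives of $r$ is imposed.
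\end{remark}

Put $\ell(x)=l(x,u_0^*(x))$. Then $\ell(x)=\|Cx\|^2+o(\|x\|^2)$ for an invertible matrix $C$. Let $P\succ0$ solve
\begin{equation}\label{eq:lyap}
A^\top P+PA+C^\top C=0.
\end{equation}
Differentiating $x^\top Px$ along the nominal closed loop gives $V_0^*(x)=x^\top Px+o(\|x\|^2)$. The linearized problem is the case $E=I$ of
\begin{equation}\label{eq:incl}
\dot x=Ax+Er,\qquad z=Cx,\qquad \|r(t)\|\le c\|z(t)\|\ \text{ for almost every } t.
\end{equation}
We study \eqref{eq:incl} for any real triple $(A,E,C)$ such that $A$ is Hurwitz, $(C,A)$ is observable and $G(s)=C(sI-A)^{-1}E$ is not zero. Its solutions are called \emph{$c$-admissible}. By Gr\"onwall's inequality, a nonzero admissible trajectory never passes through the origin. A trajectory on a finite interval can be continued with $r=0$. We set
\begin{equation}\label{eq:defs}
\Lambda_G(c)=\sup\frac{\|z\|_2^2}{x(0)^\top Px(0)},\qquad
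\gamma=\sup_{\omega\in\R}\|G(i\omega)\|,\qquad
\tau=\max_{x^\top Px=1}\int_0^\infty\|\psi_0(t)\|\,\|z_0(t)\|\dd t,
\end{equation}
where the first supremum is over nonzero $c$-admissible trajectories, and
\[
z_0(t)=Ce^{At}x,\qquad \psi_0(t)=E^\top Pe^{At}x .
\]
For the nonlinear problem, $G$, $\gamma$ and $\tau$ always refer to $(A,I,C)$. The next lemma transfers estimates from $\Lambda_G$ to $\Lambda$.

\begin{lemma}\label{lem:transfer}
Let Assumptions~\ref{as:data} and~\ref{as:fb} hold.
\begin{enumerate}
\item[(a)] If $c'>c$ and $c'\gamma<1$, then $\Lambda(c)\le\Lambda_G(c')$.
\item[(b)] If $c'<c$ and $0<\Lambda_0<\Lambda_G(c')$, then every neighborhood of the origin contains a state $x\ne0$ such that $V(x)>\Lambda_0\max\{V_0^*(x),V^*(x)\}$ for some $r\in\mathcal{R}_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In a small ball, every actual closed-loop trajectory is $c'$-admissible. On any interval $[0,T]$, a $c'$-admissible trajectory satisfies $\|z\|_{L^2(0,T)}\le\|z_0\|_2+c'\gamma\|z\|_{L^2(0,T)}$. Since $C$ is invertible, the $L^2$ norms of $x$ and $\dot x$, and hence $\sup_t\|x(t)\|$, are at most a fixed multiple of $\|x(0)\|$. Trajectories that start near the origin thus remain near it, and the expansions of $\ell$ and $V_0^*$ give the claim.

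(b) Choose a $c'$-admissible $\xi$ on some interval $[0,T]$ with $\int_0^T\|C\xi\|^2\dd t>\Lambda_0\,\xi(0)^\top P\xi(0)$. Continue it in both time directions with $r=0$ and mollify in time. This gives a smooth trajectory that satisfies the same inequality and is admissible for a constant below $c$. After multiplying it by a small number, we have
\begin{equation}\label{eq:strict}
\int_0^T\ell(\xi)\dd t>\Lambda_0V_0^*(\xi(0)),\qquad \dot\xi(t)\in\mathcal{O}(\xi(t)),
\end{equation}
where $\mathcal{O}(x)$ is the open ball with center $F(x)$ and radius $c\sqrt{\ell(x)}$.

We next remove self-intersections. If $0\in\mathcal{O}(\xi(t))$ for some $t$, replace $\xi$ by that constant trajectory. Otherwise $\xi$ is an immersion. If it is not injective, take a shortest time interval on which it closes up, and extend this simple loop periodically. The two velocities at its corner lie in a ball $\mathcal{O}(x)$ that omits $0$, so some linear functional is positive on both. A fine mollification is therefore still a simple immersed loop, and by convexity it still satisfies the inclusion in \eqref{eq:strict}. Constant and periodic trajectories have infinite cost. In every case we obtain an embedded point, arc or circle $\mathcal{S}\not\ni0$, traversed from its starting point $x$ at a cost above $\Lambda_0V_0^*(x)$.

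Extend the velocity on $\mathcal{S}$ to a smooth vector field $Y$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on the graph of $u_0^*$ over $\mathcal{S}$ and is supported within distance $\eta$ of it. For small $\eta$, the function $r=\chi\cdot(Y-\hat f)$ belongs to $\mathcal{R}_c$, and its closed loop follows $\mathcal{S}$. Finally, add to $u_0^*$ a smooth term of size $O(\eta)$, vanishing on a fixed neighborhood of the origin, so that the graph of the new feedback misses the support of $\chi$. This feedback sees no mismatch, and its cost tends to $V_0^*(x)$ as $\eta\to0$. Hence $V^*(x)\le V_0^*(x)+o(1)$.
\end{proof}

The proof does not use the optimality of $u_0^*$. It applies to any feedback satisfying Assumption~\ref{as:fb}, with $V_0^*$ replaced by the nominal cost of that feedback.

\section{Characterization of optimality robustness}\label{sec:opt}
Write $Gr$ for the response to $r$ from the zero state, so that $z=z_0+Gr$. The norm $\gamma$ measures the effect of an arbitrary input. An admissible input is restricted in two ways: it must be paid for by a free response $z_0$, and it must vanish wherever $Gr$ cancels $z_0$. We deal with these restrictions in turn.

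\subsection{Free responses at points of large gain}
The first lemma finds an almost exponential free response at a time scale and frequency where $G$ is large. It uses the inner factorization of Douglas, Shapiro and Shields \cite{DSS}. The restriction to a level set of the inner factor is in the spirit of Cohn's maximum principle \cite{Cohn}.

\begin{lemma}\label{lem:carrier}
For each $\varepsilon\in(0,1)$ there exist $\sigma>0$, $\omega\in\R$, a complex state $\xi$ and a complex unit vector $\nu$ such that
\[
\|G(\sigma+i\omega)\|\ge\varepsilon\gamma,\qquad \xi^{\mathsf H}P\xi\le\frac2\sigma,\qquad
\sup_{t\ge0}\bigl\|Ce^{At}\xi-e^{(-\sigma+i\omega)t}\nu\bigr\|\le2\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\Theta(s)=I-C(sI-A)^{-1}P^{-1}C^\top$. For $\lambda$ outside the spectrum of $A$ and a complex vector $d$, put $\xi_0=(A-\lambda I)^{-1}P^{-1}C^\top d$. Then $\Theta(\lambda)d=d+C\xi_0$, and \eqref{eq:lyap} gives
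\begin{equation}\label{eq:energy}
\|\Theta(\lambda)d\|^2-\|d\|^2=-2(\re\lambda)\,\xi_0^{\mathsf H}P\xi_0 .
\end{equation}
Thus $\Theta$ is unitary on the imaginary axis and contractive to its right. The matrix $A_1=A+P^{-1}C^\top C=-P^{-1}A^\top P$ has its spectrum in the open right half-plane, and
\[
G(s)=\Theta(s)\,C(sI-A_1)^{-1}E,\qquad \det\Theta(s)=\frac{\det(sI-A_1)}{\det(sI-A)} .
\]
By the first identity and the maximum principle, $\|G(s)\|\le\gamma\|\Theta(s)\|$ for $\re s<0$. By the second, every eigenvalue of $A$ is a pole of $\Theta$.

Let $\Omega$ be the open subset of the Riemann sphere on which $\|\Theta(s)\|<1/\varepsilon$ and $\|\Theta(-s)\|<1/\varepsilon$. It contains $i\R\cup\{\infty\}$ and is not the whole sphere. The function $G(-s)^\top G(s)$ is holomorphic near $\overline\Omega$. Its norm is even in $s$ and reaches $\gamma^2$ on the imaginary axis. By the maximum principle, its norm is at least $\gamma^2$ at some $s=\sigma+i\omega\in\partial\Omega$ with $\sigma>0$. At this point $\|\Theta(-s)\|=1/\varepsilon$, so $\|G(-s)\|\le\gamma/\varepsilon$ and $\|G(s)\|\ge\varepsilon\gamma$.

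Take $\lambda=-\sigma+i\omega$. Since the data are real, $\|\Theta(\lambda)\|=1/\varepsilon$. Choose $d$ with $\|d\|=\varepsilon$ such that $\nu=\Theta(\lambda)d$ is a unit vector. Then $\xi_0^{\mathsf H}P\xi_0\le1/(2\sigma)$ by \eqref{eq:energy}. By the resolvent identity, the Laplace transform of $Ce^{At}\xi_0-e^{\lambda t}\nu$ at $\zeta$ is $-\Theta(\zeta)d/(\zeta-\lambda)$. This signal therefore has $L^2$ norm $\varepsilon/\sqrt{2\sigma}$. Define
\[
\xi=\sigma\int_0^{1/\sigma}e^{(A-\lambda I)t}\xi_0\dd t .
\]
Since $e^{At}$ contracts the norm defined by $P$, we have $\xi^{\mathsf H}P\xi\le(e-1)^2/(2\sigma)\le2/\sigma$. The Cauchy--Schwarz inequality gives $\|Ce^{At}\xi-e^{\lambda t}\nu\|\le\frac12\sqrt{e^2-1}\,\varepsilon\le2\varepsilon$ for all $t\ge0$.
\end{proof}

\subsection{Deviation under small mismatch}
Lemma~\ref{lem:carrier} already determines the deviation inside the small-gain region.

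\begin{theorem}\label{thm:small}
Let Assumptions~\ref{as:data} and~\ref{as:fb} hold, and put $k=c\gamma$. If $k<1$, then $\Lambda(c)\le(1-k)^{-2}$. If $k\le1/2$, then
\begin{equation}\label{eq:small}
2^{-19}\,(c\tau+k^2)\le\Lambda(c)-1\le2c\tau+8k^2 .
\end{equation}
The same bounds hold for $\Lambda_G(c)$ for every triple in \eqref{eq:incl}.
\end{theorem}

\begin{proof}
The bounds derived below are continuous in $c$, so by Lemma~\ref{lem:transfer} it suffices to treat $\Lambda_G$. Fubini's theorem gives $\int z_0^\top Gr\dd t=\int\psi_0^\top r\dd t$ for $r\in L^2$, and hence $\|\psi_0\|_2\le\gamma\|z_0\|_2$.

\emph{Upper bounds.} Normalize $\|z_0\|_2=1$ and put $y=Gr$. The usual small-gain estimate on finite intervals gives $\|z\|_2\le1/(1-k)$ and $\|y\|_2\le k/(1-k)$. Since $\|r\|\le c\|z_0\|+c\|y\|$,
\[
\|z\|_2^2-1=2\int\psi_0^\top r\dd t+\|y\|_2^2\le2c\tau+\frac{2k^2}{1-k}+\frac{k^2}{(1-k)^2}.
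\]

\emph{Lower bounds.} Given $z_0$ and a measurable $\vartheta$ with $\|\vartheta(t)\|\le1$, define $r$ and $y=Gr$ by the Lipschitz feedback
\begin{equation}\label{eq:cautious}
r(t)=c\,\vartheta(t)\max\{\|z_0(t)\|-\|y(t)\|,0\}.
\end{equation}
Both $r$ and $-r$ are admissible from the initial state of $z_0$, with outputs $z_0\pm y$.

First let the initial state attain $\tau$, and let $\vartheta$ be the direction of $\psi_0$. Then
\begin{equation}\label{eq:first}
\Lambda_G(c)-1\ge2c\tau-2k\|y\|_2+\|y\|_2^2\ge2c\tau-k^2 .
\end{equation}

Next apply Lemma~\ref{lem:carrier} with $\varepsilon=1/8$, and put $s=\sigma+i\omega$. Then $\int_0^\infty\|Ce^{At}\xi\|e^{-\sigma t}\dd t\ge1/(4\sigma)$. The real or the imaginary part of $\xi$ thus has a free response with
\[
\int_0^\infty\|z_0\|e^{-\sigma t}\dd t\ge\frac1{8\sigma},\qquad \|z_0\|_2^2\le\frac2\sigma .
\]
Choose a real unit vector $v$ with $\|G(s)v\|\ge\|G(s)\|/2\ge\gamma/16$. One of the functions $\|z_0\|\cos\omega t$ and $\|z_0\|\sin\omega t$ has a Laplace transform of modulus at least $1/(16\sigma)$ at $s$. Take $\vartheta=v\cos\omega t$ or $\vartheta=v\sin\omega t$ accordingly. The $L^2$ norm of a signal is at least $\sqrt{2\sigma}$ times the norm of its transform at $s$. Hence
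\[
\bigl\|G(\vartheta\|z_0\|)\bigr\|_2\ge2^{-8}\gamma\|z_0\|_2 .
\]
By \eqref{eq:cautious}, $r$ differs from $c\,\vartheta\|z_0\|$ by at most $c\|y\|$ pointwise, so $(1+k)\|y\|_2\ge2^{-8}k\|z_0\|_2$. The parallelogram law for $z_0\pm y$ now gives $\Lambda_G(c)-1\ge2^{-16}k^2/(1+k)^2\ge2^{-18}k^2$. Combining this with \eqref{eq:first} proves \eqref{eq:small}.
\end{proof}

\subsection{Deviation under large mismatch}
The strategy \eqref{eq:cautious} switches off as soon as its effect reaches the size of $z_0$. To produce a large cost ratio, we need a response $Gr$ that is much larger than $z_0$ and yet does not cancel it where $r\ne0$. Our response will be a train of narrow spikes that have the sign of $z_0$.

Spikes require many harmonics. The next lemma shows that finite worst-case cost forces $G$ to transmit them.

\begin{lemma}\label{lem:harm}
Suppose that $\Lambda_G(1)<\infty$. Let $p,v$ be real unit vectors and $g=p^\top Gv$. Then, for all $\sigma>0$ and $\omega\in\R$,
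\begin{enumerate}
\item[(a)] $|g(\sigma+i\omega)|\le1+e^{|\omega|/\sigma}$;
\item[(b)] $|g(\mu\sigma+i\omega)|\ge(|g(\sigma+i\omega)|-1)/\mu-1$ for every $\mu\ge1$;
\item[(c)] $|g(\sigma+ij\omega)|\ge|g(\sigma+i\omega)|/(j+1)-1$ for every odd $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\re s>0$ and complex $\alpha$, the input $r=v\re(\alpha e^{st})$ has a particular solution with $p^\top z=\re(\alpha g(s)e^{st})$. If $g(s)$ were real with $|g(s)|\ge1$, the solution with $\alpha=1$ would be admissible and have infinite cost. Hence $h=\sqrt{1-g^2}$ is holomorphic with positive real part on the right half-plane. The Schwarz--Pick lemma gives $|h'(s)/h(s)|\le1/\re s$. Moreover, $|h|$ and $|g|$ differ by at most $1$, and $0<h(\sigma)\le1$. Integrating $h'/h$ vertically proves (a), and integrating it horizontally proves (b).

For (c), put $g_1=g(\sigma+i\omega)$, $g_j=g(\sigma+ij\omega)$, $a=|g_1|$ and $b=|g_j|$. Suppose that $a>(j+1)(b+1)$, which forces $j\ge3$ and $\omega\ne0$. Define a real number $\beta$ and a complex number $\alpha$ by
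\[
\beta=\frac{\re(i/g_1)}{1-\re g_j\,\re(1/g_1)},\qquad \alpha=\frac{-i-\beta\re g_j}{g_1}.
\]
Then $\re\alpha=-\beta$, and both $|\alpha|$ and $|\beta|$ are at most $1/(a-b)$. Consider
\begin{align*}
w(\theta)&=\re(\alpha e^{i\theta}+\beta e^{ij\theta})=-\im\alpha\,\sin\theta+\beta(\cos j\theta-\cos\theta),\\
y(\theta)&=\re(\alpha g_1e^{i\theta}+\beta g_je^{ij\theta})=\sin\theta+\beta\re\bigl(g_j(e^{ij\theta}-\cos\theta)\bigr).
\end{align*}
Since $j$ is odd, $|e^{ij\theta}-e^{i\theta}|=2|\sin\frac{j-1}2\theta|\le(j-1)|\sin\theta|$. Therefore
\[
|w(\theta)|\le\frac{j}{a-b}|\sin\theta|\le\Bigl(1-\frac{jb}{a-b}\Bigr)|\sin\theta|\le|y(\theta)| .
\]
The input $r=e^{\sigma t}w(\omega t)v$ has a solution with $p^\top z=e^{\sigma t}y(\omega t)$. This solution is admissible and has infinite cost, a contradiction.
\end{proof}

The input must also be negligible near the zeros of the free response. This imposes a few linear conditions, and the next lemma shows that they cannot rule out a one-sided spike. The proof extracts Auerbach bases repeatedly. A similar peeling argument is used for coresets in \cite{VX}.

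\begin{lemma}\label{lem:spike}
Let $N$ be a multiple of $4$ and let $1\le L\le N/2$. Let $\mathcal{T}$ be the space of real trigonometric polynomials with only odd harmonics $|j|<2N$. The common kernel of any $L$ linear functionals on $\mathcal{T}$ contains a function $y(\theta)=q(\theta)\sin\theta$ such that
\[
q\ge-1,\qquad |y_j|\le1\ \text{ for all } j,\qquad \langle y^2\rangle\ge\frac{N}{64L^2}.
\]
\end{lemma}

\begin{proof}
For $0\le a<N$ put $\theta_a=a\pi/N$ and consider the Fej\'er kernels
\[
\varphi_a(\theta)=\Bigl(\frac{\sin N(\theta-\theta_a)}{N\sin(\theta-\theta_a)}\Bigr)^2 .
\]
They satisfy $\sum_a\varphi_a=1$, $\langle\varphi_a\rangle=1/N$ and $\varphi_a\sin\theta\in\mathcal{T}$. Also $\varphi_a$ equals $1$ at $\theta_a$ and $0$ at the other nodes. Keep the $N/2+1$ indices with $\theta_a\in[\pi/4,3\pi/4]$, and let $f_a\in\R^L$ list the values of the functionals on $\varphi_a\sin\theta$.

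Among the vectors $f_a$, choose a basis of their span with maximal volume. By Cramer's rule, every $f_a$ is a combination of this basis with coefficients in $[-1,1]$. Remove the indices of the basis and repeat with the remaining vectors, for $M=\lfloor N/(2L)\rfloor$ rounds in total. At most $N/2$ indices are removed, so some index $b$ survives. Adding its $M$ representations gives $Mf_b=\sum_{a\ne b}t_af_a$, where $|t_a|\le1$ and at most $N/2$ coefficients are nonzero.

Set $q=M\varphi_b-\sum_{a\ne b}t_a\varphi_a$. Then $y=q\sin\theta$ lies in the common kernel, $q\ge-1$, and $|y_j|\le\langle|q|\rangle\le M/N+1/2\le1$. Since $y$ has at most $2N$ nonzero Fourier coefficients, $M^2/2\le y(\theta_b)^2\le2N\langle y^2\rangle$. The last claim follows from $M\ge N/(4L)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:large}
There is an absolute constant $\kappa>0$ with the following property. Under Assumptions~\ref{as:data} and~\ref{as:fb}, for every $c>0$, every neighborhood of the origin contains a state $x\ne0$ such that, for some $r\in\mathcal{R}_c$,
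\begin{equation}\label{eq:large}
V(x)\ge\kappa\,(c\gamma)^{1/5}\max\{V_0^*(x),V^*(x)\}.
\end{equation}
In particular, $\Lambda(c)\ge\kappa(c\gamma)^{1/5}$. The same lower bound holds for $\Lambda_G(c)$ for every triple in \eqref{eq:incl}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}(b), it suffices to show that $\Lambda_G(c)\gtrsim(c\gamma)^{1/5}$. Replacing $E$ by $cE$, we take $c=1$. We may assume that $\Lambda_G(1)<\infty$. Since $\Lambda_G\ge1$, we may also assume that $\gamma$ exceeds a large absolute constant. Define the integer $L$ and the parameters $N$, $\varepsilon$, $\mu$ by
\[
N=2^L,\qquad N^{9/2}\le\gamma<(2N)^{9/2},\qquad \varepsilon=\frac1{64N},\qquad \mu=3L .
\]
All estimates below hold once $L$ exceeds an absolute constant.

\emph{Step 1: the free response.} Apply Lemma~\ref{lem:carrier} with this $\varepsilon$. Dividing $A$ and $E$ by $\sigma$ rescales time, multiplies $P$ by $\sigma$, and changes neither $\gamma$ nor $\Lambda_G$. We may thus take $\sigma=1$. Choose a real unit vector $v$ with $\|G(1+i\omega)v\|\ge\varepsilon\gamma/2$.

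For any two complex unit vectors there is a real unit vector $p$ whose product with each has modulus at least $1/2$. Indeed, take the longer of the real and imaginary parts of each, and bisect the smaller angle between the two lines they span. We apply this to $\nu$ and to the direction of $G(1+i\omega)v$. With $g=p^\top Gv$, we get $|p^\top\nu|\ge1/2$ and $|g(1+i\omega)|\ge\gamma/(256N)$. The real state $x_{\mathrm f}=\im(\xi/(p^\top\nu))$ satisfies
\begin{equation}\label{eq:free}
x_{\mathrm f}^\top Px_{\mathrm f}\le8,\qquad \bigl|p^\top Ce^{At}x_{\mathrm f}-e^{-t}\sin\omega t\bigr|\le\frac1{16N}\quad(t\ge0).
\end{equation}

\emph{Step 2: the harmonics.} Put $g_j=g(\mu+ij\omega)$, so that $g_{-j}=\overline{g_j}$ and $|g_j|\le\gamma$. Lemma~\ref{lem:harm}(b) gives
\begin{equation}\label{eq:g1}
|g_1|\ge\frac{\gamma}{10^3NL}\ge32N^3 .
\end{equation}
Parts (a) and (c), applied with real part $\mu$, then give
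\begin{equation}\label{eq:gj}
|\omega|\ge\pi\mu,\qquad |g_j|\ge\frac{|g_1|}{4N}\quad\text{for odd } |j|<2N .
\end{equation}

\emph{Step 3: the input profile.} To $y\in\mathcal{T}$ associate $w\in\mathcal{T}$ by $w_j=y_j/g_j$. Let $y$ be given by Lemma~\ref{lem:spike} for the $L$ conditions $w(0)=w'(0)=\dots=w^{(L-1)}(0)=0$. By \eqref{eq:g1} and \eqref{eq:gj}, the number $W=\sum_j|w_j|$ is at most $8N^2/|g_1|$, so
\begin{equation}\label{eq:W}
W\le\frac1{4N},\qquad \gamma W\le8\cdot10^3N^3L .
\end{equation}
Let $\chi$ be the continuous $\pi$-periodic function that equals $1$ within distance $1/N$ of $\pi\mathbb{Z}$, equals $0$ beyond distance $2/N$, and is linear in between. We have $w(\theta+\pi)=-w(\theta)$ and $|w^{(L)}|\le(2N)^LW$. On the support of $\chi$, Taylor's formula therefore gives
\[
|w|\le\frac{4^L}{L!}W,\qquad |w'|\le2N\frac{4^{L-1}}{(L-1)!}W,\qquad
|(\chi w)'|\le2NW\frac{4^L}{(L-1)!}\le\frac{4^L}{2\,(L-1)!}.
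\]
The function $\chi w$ has only odd harmonics. By the Cauchy--Schwarz inequality and Parseval's identity, the sum of the moduli of its Fourier coefficients is at most $2\sup|(\chi w)'|$. Define
\[
\tilde w=(1-\chi)w,\qquad \tilde y(\theta)=\sum_jg_j\tilde w_je^{ij\theta}.
\]
Since $\gamma$ and $N$ grow only exponentially with $L$,
\begin{equation}\label{eq:leak}
\sup|\tilde y-y|\le\frac{\gamma\,4^L}{(L-1)!}\le\frac1{N^2}.
\end{equation}

\emph{Step 4: admissibility.} For $t\le1$ define
\[
r(t)=\tfrac1{10}e^{\mu(t-1)}\tilde w(\omega t)\,v,\qquad
x_{\mathrm d}(t)=\int_{-\infty}^te^{A(t-t')}Er(t')\dd t' .
\]
The Fourier series of $\tilde w$ converges absolutely, and termwise integration gives
\begin{equation}\label{eq:driven}
p^\top Cx_{\mathrm d}(t)=\tfrac1{10}e^{\mu(t-1)}\tilde y(\omega t).
\end{equation}
Consider the trajectory $x(t)=e^{At}x_{\mathrm f}+x_{\mathrm d}(t)$ on $[0,1]$, which is driven by $r$. Whenever $r(t)\ne0$, we have $|\sin\omega t|\ge1/(2N)$. At such times, the bound $q\ge-1$ and \eqref{eq:free}, \eqref{eq:leak}, \eqref{eq:driven} yield
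\[
\operatorname{sgn}(\sin\omega t)\,p^\top z(t)\ge\Bigl(\frac1e-\frac1{10}\Bigr)|\sin\omega t|-\frac1{16N}-\frac1{N^2}\ge\frac1{32N}.
\]
On the other hand, $\|r(t)\|\le W/10\le1/(40N)$. The trajectory is therefore admissible.

\emph{Step 5: the cost ratio.} The free response from $x_{\mathrm d}(0)$ is part of the response to the input $r$ restricted to $t\le0$. By \eqref{eq:W} and $e^3>8$,
\[
\bigl(x_{\mathrm d}(0)^\top Px_{\mathrm d}(0)\bigr)^{1/2}\le\gamma\|r\|_{L^2(-\infty,0)}\le\gamma We^{-\mu}\le8\cdot10^3L\,(8e^{-3})^L\le1 .
\]
With \eqref{eq:free}, this gives $x(0)^\top Px(0)\le16$. Since $|\omega|\ge\pi\mu$, whole periods of $\tilde y(\omega t)^2$ cover at least half of the interval $[1-1/\mu,1]$. By \eqref{eq:driven}, \eqref{eq:leak} and Lemma~\ref{lem:spike},
\[
\int_0^1|p^\top Cx_{\mathrm d}|^2\dd t\ge\frac{\langle\tilde y^2\rangle}{200e^2\mu}\gtrsim\frac N{L^3}.
\]
The free response from $x_{\mathrm f}$ has $L^2$ norm at most $\sqrt8$, so $\int_0^1\|z\|^2\dd t\gtrsim N/L^3$ as well. Finally $N>\gamma^{2/9}/2$, $L\le\log_2\gamma$ and $2/9>1/5$. Hence $\Lambda_G(1)\gtrsim\gamma^{1/5}$.
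\end{proof}

Theorems~\ref{thm:small} and~\ref{thm:large} answer the question of the introduction.

\begin{corollary}\label{cor:budget}
Let Assumptions~\ref{as:data} and~\ref{as:fb} hold, and let $\bar\Lambda>1$. Then
\[
\frac{1-\bar\Lambda^{-1/2}}{\gamma}\ \le\ \sup\{c:\Lambda(c)\le\bar\Lambda\}\ \le\ \frac{(\bar\Lambda/\kappa)^5}{\gamma}.
\]
\end{corollary}

\begin{remark}[Meaning of the converse]
For a fixed tolerance $\bar\Lambda$, no method of analysis can certify more than a fixed multiple of the small-gain budget. This includes nonquadratic Lyapunov functions and the exact solution of the worst-case Hamilton--Jacobi equation of \cite{Lin}. The multiple is independent of the dimension, the time scales and the conditioning of the model. The value of $\kappa$ produced by the proof is very small, so the result is structural and is not meant as a numerical design rule.
\end{remark}

\section{Comparison with robustness of stability}\label{sec:stab}
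Theorem~\ref{thm:large} would follow at once if a large value of $c\gamma$ always allowed the mismatch to destabilize the loop. The following example shows that this is false, and that the growth in \eqref{eq:large} can be no better than polynomial.

\begin{proposition}\label{prop:example}
There is a sequence of LQR problems with $\gamma\to\infty$ in which the closed loop is exponentially stable for every $r\in\mathcal{R}_1$ and $\Lambda(1)\lesssim\gamma^8$.
\end{proposition}

\begin{proof}
For a large integer $N$, let $a=N^2-N$, $n=N^2+N$ and $\mu=N^{-4}$. Consider the triple $(A,E,C)$, with scalar input and output, given by
\[
\dot x_1=-(1+\mu)x_1+\tfrac12(x_a+x_n)+r,\qquad
\dot x_j=-(1+\mu)x_j+x_{j-1}\quad(2\le j\le n),\qquad z=\tfrac12(x_a-x_n).
\]
A $1$-admissible input has the form $r=\delta(t)z$ with $|\delta|\le1$. The matrix $A+\delta EC$ has nonnegative off-diagonal entries and row sums $-\mu$. Its transition matrix from time $t'$ to time $t$ thus has norm $e^{-\mu(t-t')}$ with respect to the maximum norm. The difference between the perturbed and the free state solves the same linear equation with forcing $E\delta z_0$. Hence
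\[
|z(t)-z_0(t)|\le\int_0^te^{-\mu(t-t')}|z_0(t')|\dd t',\qquad \|z\|_2\le(1+N^4)\|z_0\|_2 .
\]
With $\phi=1/(s+1+\mu)$, the transfer function is $G=(\phi^a-\phi^n)/(2-\phi^a-\phi^n)$. At $s=2\pi i/N^2$ we have $\phi^a=1+2\pi i/N+O(N^{-2})$ and $\phi^n=1-2\pi i/N+O(N^{-2})$. Therefore $\gamma\gtrsim N$.

It remains to put the example in LQR form. Pass to the observable quotient, which preserves $G$, the exponential stability and the cost bound, and makes $P\succ0$. Replace $E$ and $C$ by $E_\eta=(EE^\top+\eta^2I)^{1/2}$ and $C_\eta=(C^\top C+\eta^2I)^{1/2}$. This does not decrease $\gamma$. Admissible trajectories now solve $\dot x=(A+\delta(t)EC+\Delta(t))x$ with $|\delta|\le1$ and $\|\Delta\|=O(\eta)$. For fixed $N$ and small $\eta$, uniform exponential stability persists, and the cost ratio is at most $2(1+N^4)^2$. In the coordinates $E_\eta^{-1}x$, this is an LQR problem with zero input matrix and state weight $E_\eta C_\eta^2E_\eta$.
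\end{proof}

By Corollary~\ref{cor:budget}, the budget for any fixed cost ratio tends to zero along this sequence, while the budget for stability is at least $1$. No fixed safety factor on the stability budget can therefore guarantee a fixed cost ratio.

\section{Consequences in the LQR setting}\label{sec:lqr}
Let $\hat f=\hat Ax+\hat Bu$ and $l=x^\top Qx+u^\top Ru$ on $\R^n\times\R^m$, where $(\hat A,\hat B)$ is stabilizable and $Q,R\succ0$. Then $u_0^*=K_0x$, $A=\hat A+\hat BK_0$, and $P$ is the stabilizing solution of the Riccati equation.

\subsection{From nominal cost to actual optimum}
Theorem~\ref{thm:large} bounds the worst case of $V/V^*$ from below. The same product $c\gamma$ bounds it from above.

\begin{corollary}
In the LQR setting with $c\gamma<1$, every $r\in\mathcal{R}_c$ and every $x$ satisfy
\[
V(x)\le\Bigl(\frac{1+c\gamma}{1-c\gamma}\Bigr)^2V^*(x).
\]
\end{corollary}

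\begin{proof}
Take an actual trajectory $(x,u)$ of finite cost $J$, and let $\dot{\tilde x}=A\tilde x+r(x,u)$ with $\tilde x(0)=0$. Then $(x-\tilde x,u-K_0\tilde x)$ is a nominal trajectory from the same initial state. The triangle inequality gives $\sqrt{V_0^*}\le\sqrt J+\gamma\|r\|_2\le(1+c\gamma)\sqrt J$. Take the infimum over $u$ and apply Theorem~\ref{thm:small}.
\end{proof}

\subsection{From analysis to design}
For a stabilizing gain $K$, let $\gamma_K$ be the $H_\infty$ norm of $(Q+K^\top RK)^{1/2}(sI-\hat A-\hat BK)^{-1}$. Put $\gamma^*=\inf_K\gamma_K$. Part (a) of the next theorem is a standard guaranteed cost construction. Part (b) shows that it is optimal up to a constant.

\begin{theorem}\label{thm:design}
In the LQR setting, the following hold.
\begin{enumerate}
\item[(a)] If $c\gamma^*<1/2$, then some gain $K$ satisfies $J(Kx,x,r)\le4V_0^*(x)$ for all $x$ and all $r\in\mathcal{R}_c$.
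\item[(b)] If some gain $K$ satisfies $J(Kx,x,r)\le\bar\Lambda V_0^*(x)$ for all $x$ and all $r\in\mathcal{R}_c$, then $c\gamma^*\le(\bar\Lambda/\kappa)^5$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Phi(Y)=\hat AY+Y\hat A^\top+YQY-\hat BR^{-1}\hat B^\top$. This map is matrix convex on symmetric matrices, and $\Phi(P^{-1})=0$. Choose $K_1$ with $\gamma_{K_1}<1/(2c)$. The bounded real lemma \cite{ZDG} provides $X_1\succ0$ with
\[
(\hat A+\hat BK_1)^\top X_1+X_1(\hat A+\hat BK_1)+Q+K_1^\top RK_1+4c^2X_1^2\prec0 .
\]
Completing the square in $K_1$ gives $\Phi(X_1^{-1})\preceq-4c^2I$. Hence $X=2(P^{-1}+X_1^{-1})^{-1}$ satisfies $X\preceq2P$ and $\Phi(X^{-1})\preceq-2c^2I$. For $K=-R^{-1}\hat B^\top X$ we obtain
\[
\frac{\mathrm{d}}{\mathrm{d}t}x^\top Xx\le-l-2c^2\|Xx\|^2+2x^\top Xr\le-l+\frac{\|r\|^2}{2c^2}\le-\frac l2 .
\]
Integration gives $J\le2x^\top Xx\le4V_0^*(x)$.

(b) The choice $r=0$ shows that $K$ is stabilizing. Its nominal cost is at least $V_0^*$, so its worst-case cost is at most $\bar\Lambda$ times its nominal cost. Lemma~\ref{lem:transfer}, and hence Theorem~\ref{thm:large}, applies to the feedback $Kx$. This gives $\kappa(c\gamma_K)^{1/5}\le\bar\Lambda$.
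\end{proof}

\section{Computational evaluation}\label{sec:comp}
The iteration in \cite{Lin} evaluates the worst-case cost by solving partial differential equations in $n$ variables. For $c\gamma\le1/2$, Theorem~\ref{thm:small} gives the order of the local deviation from two numbers. The norm $\gamma$ is computed by standard Hamiltonian eigenvalue tests \cite{ZDG}. The coefficient $\tau$ is defined by a nonconvex problem, but Gaussian rounding, as in \cite{Nes}, reduces it to a convex one.

\begin{proposition}
For $\Sigma\succeq0$, let $\Sigma_t=e^{At}\Sigma e^{A^\top t}$. The value of the concave maximization problem
\[
\bar\tau=\max_{\Sigma\succeq0,\ \tr(P\Sigma)=1}\ \int_0^\infty\sqrt{\tr(E^\top P\Sigma_tPE)\,\tr(C\Sigma_tC^\top)}\dd t
\]
satisfies $\tau\le\bar\tau\le4\tau$.
\end{proposition}

\begin{proof}
The integrand is a geometric mean of two nonnegative linear functions of $\Sigma$, so it is concave. The choice $\Sigma=xx^\top$ gives $\tau\le\bar\tau$.

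If $a$ is a nonzero centered Gaussian vector, then $\|a\|^2/\mathbb{E}\|a\|^2$ is a convex combination of squares of standard normal variables. The logarithm of such a square has mean $-1.27\ldots>-\log4$. Concavity of the logarithm gives $\mathbb{E}\log\|a\|^2\ge\log(\mathbb{E}\|a\|^2/4)$. By Jensen's inequality, any two centered Gaussian vectors then satisfy $\mathbb{E}\|a\|\|b\|\ge\frac14(\mathbb{E}\|a\|^2\,\mathbb{E}\|b\|^2)^{1/2}$. Let $x$ be centered Gaussian with the optimal covariance $\Sigma$. Then
\[
\tau=\tau\,\mathbb{E}\,x^\top Px\ge\int_0^\infty\mathbb{E}\|\psi_0(t)\|\|z_0(t)\|\dd t\ge\bar\tau/4 .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}
For a mismatch bounded pointwise by the square root of the running cost, the small-gain condition is sufficient for a prescribed cost ratio near the equilibrium. It is also necessary, up to constants that depend only on that ratio. Stability alone has no such characterization.

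Three questions remain open. The best exponent in Theorem~\ref{thm:large} lies between $1/5$ and $8$, and we have not determined it. For nonlinear surrogates our upper bounds are local, so a global characterization would need further ideas. Finally, Theorem~\ref{thm:design}(b) concerns static linear gains, and we do not know whether it extends to nonsmooth or adaptive controllers.

\end{document}
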